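# Confusion-Based Online Learning: Optimal Bounds and a Threshold at the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well the confusion matrix observed during online learning controls the true confusion risk, in operator norm. For $Q$ classes, $n$ examples per class and bounded losses, Ralaivola (2012) bounded the risk by the observed norm plus $O(Q\sqrt{\ln Q/n})$. Under the same assumptions, we bound it by $2+\eta$ times the observed norm plus $O(\sqrt Q/(\eta n))$. Both parts are optimal: no factor permits a remainder of smaller order, and every factor below $2$ forces a remainder of order at least $Q/n$. For misclassification losses, a universal factor permits the remainder $O(\ln Q/n)$. In both settings we find the worst-case generalization gap at each level of observed confusion, up to universal constants.

## 1 Introduction

This paper studies the guarantee that an online multiclass learner can draw from its own record of errors. Performance is measured by the operator norm of the confusion matrix, which gives rare classes the same weight as frequent ones. For scalar losses, the risk is close to the observed loss [2], and it is at most $1+\eta$ times that loss plus a term inversely proportional to the sample size [3, 7]. Ralaivola [12] extended the first statement to confusion matrices. We show that the second takes a different form for matrices: its cost in the number of classes changes abruptly at the factor two.

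**Contributions.** We study bounds of the form $\|\mathcal C\|\le K\|\widehat{\mathcal C}\|+\text{remainder}$, where $\widehat{\mathcal C}$ is the observed confusion and $\mathcal C$ the confusion risk. For losses in $[0,1]$, $n$ examples per class and fixed confidence, the best remainder is as follows.

| Factor | $K=1$ | $1<K<2$ | $K>2$ |
|---|---|---|---|
| Optimal remainder | $\Theta(Q/\sqrt n)$ | $\Theta(Q/n)$ | $\Theta(\sqrt Q/n)$ |

The main result is the upper bound in the last column, which holds for arbitrary class sizes and has no logarithm of $Q$. For misclassification losses we reduce the remainder to $O(\ln Q/n)$, so logarithmically many examples per class certify the confusion norm up to a constant factor. We also transfer the bounds to the averaged hypothesis, which requires a correction to Theorem 2 of [12].

**Outline of the paper.** Section 2 states the problem and reviews what existing tools give. Section 3 contains the upper bounds and Section 4 the lower bounds. The two underlying martingale inequalities are proved in the appendix.

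## 2 Problem and Motivation

### 2.1 Notation

We use the setting of [12]. The input space is $\mathcal X$ and the label set is $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge2$. Unless stated otherwise, the labels $\boldsymbol y=(y_1,\dots,y_T)$ are fixed and the inputs $X_t\sim D_{X|y_t}$ are independent. Class $p$ occurs $T_p\ge1$ times, and $n\doteq\min_pT_p$. An arbitrary online algorithm computes $h_t$ from the first $t$ examples.

The loss $\ell_{q|p}(h,x)\in[0,M]$ is the cost of favoring class $q$ on a point $x$ of class $p$.

*Example 1 (Misclassification losses).* Here $\ell_{q|p}(h,x)=c_{pq}\chi_{[h(x)=q]}$, with costs $c_{pq}\in[0,M]$, where $\chi$ is the indicator function. Unit costs give the usual confusion matrix with its diagonal removed.

Let $\widehat{\mathcal L}_{|p}(h,x)$ be the $Q\times Q$ matrix with entries $\ell_{q|p}(h,x)$ at the positions $(p,q)$, $q\ne p$, and zeros elsewhere. Put $\mathcal L_{|p}(h)\doteq\mathsf E_{X|p}\widehat{\mathcal L}_{|p}(h,X)$. The confusion risk of $h$ is $\mathcal C_{\boldsymbol\ell}(h)\doteq\sum_p\mathcal L_{|p}(h)$. The online confusion risk and its empirical version are

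$$\mathcal C\doteq\sum_{t=1}^T\frac{\mathcal L_{|y_t}(h_{t-1})}{T_{y_t}},\qquad \widehat{\mathcal C}\doteq\sum_{t=1}^T\frac{\widehat{\mathcal L}_{|y_t}(h_{t-1},X_t)}{T_{y_t}}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the all-ones vector. A matrix is *nonnegative* if its entries are. On nonnegative matrices, $\|\cdot\|$ is monotone in each entry.

### 2.2 From Additive to Relative Bounds

Theorem 1 of [12] states that, with probability $1-\delta$,

$$\|\mathcal C-\widehat{\mathcal C}\|=O\Big(M\sqrt{Q\textstyle\sum_pT_p^{-1}\ln(Q/\delta)}\Big).\tag{1}$$

This bound does not improve when the learner makes few errors. Related work treats stable batch algorithms [8], PAC-Bayesian bounds with remainders of order at least $\sqrt{Q/n}$ [10, 17], and particular online algorithms for smooth concave utilities [6, 18]. We know of no sharper counterpart of (1) stated for arbitrary online learners, so we also compare with what general inequalities imply.

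Take $M=1$, fix $\delta$, and consider the event $\|\widehat{\mathcal C}\|\le\gamma$. The matrix Freedman inequality [15] and Pinelis's inequality [11] in the Frobenius norm lead to deviations of respective orders

$$\min\{\gamma,\sqrt{Q\gamma/n}\}\sqrt{\ln Q}+\frac{\sqrt Q\ln Q}{n}\qquad\text{and}\qquad\sqrt{Q\gamma/n}+\frac{\sqrt Q}{n}.$$

For a factor $K$ independent of $Q$, neither gives a remainder of order below $Q/n$. For misclassification losses, the same arguments stop at $\sqrt Q/n$. Intrinsic-dimension inequalities [9] keep the logarithm of an effective rank on the variance term. The inequalities of [1, 16] avoid this logarithm, but they require independent entries or a Gaussian reference variance fixed in advance. Here the learner chooses the variances as it goes.

## 3 Bounds on the Confusion Risk via Online Learning

### 3.1 Two Inequalities for Adapted Matrices

Let $A_1,\dots,A_T$ be $Q\times Q$ random matrices adapted to a filtration $(\mathcal F_t)$. Write $\mathsf E_t=\mathsf E[\,\cdot\mid\mathcal F_t]$, and let $A_{t,p}$ be the $p$th row of $A_t$. Define

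$$S\doteq\sum_tA_t,\quad \bar S\doteq\sum_t\mathsf E_{t-1}A_t,\quad \sigma^2\doteq\Big\|\sum_tA_t^\top A_t\Big\|,\quad \rho^2\doteq\sum_p\Big(\sum_t|A_{t,p}|^2\Big)^2.$$

In the next two statements, the position of the nonzero row or entry may be random. Both are proved in the appendix.

**Proposition 1** (One row at a time). *Suppose that each $A_t$ has at most one nonzero row, of norm at most $b$. For all $x\ge1$ and $r^2\ge b^2x$,*

$$\mathbb P\big\{\rho\le r^2\ \text{ and }\ \|S-\bar S\|^2>\sigma^2+344\,r^2x\big\}\le9e^{-x}.$$

The coefficient of $\sigma^2$ is exactly one, whatever the dimension and the confidence. This is what yields the factor two.

**Proposition 2** (One entry at a time). *Suppose that each $A_t$ has at most one nonzero entry, which lies in $[0,b]$. For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\|\bar S\|\le1000\big(\|S\|+b\ln(2Q/\delta)\big).$$

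### 3.2 New Results

**Theorem 1.** *Suppose that $0\le\ell_{q|p}\le M$. Fix $\boldsymbol y$ and $\eta,\delta\in(0,1]$. With probability at least $1-\delta$,*

$$\|\mathcal C-\widehat{\mathcal C}\|\le\min\Big\{\|\widehat{\mathcal C}\|,\sqrt{MQ\|\widehat{\mathcal C}\|/n}\Big\}+\eta\|\widehat{\mathcal C}\|+\frac{361M\sqrt Q}{\eta n}\ln\frac{10}\delta.\tag{2}$$

*On the same event,*

$$\|\mathcal C\|\le(2+\eta)\|\widehat{\mathcal C}\|+\frac{361M\sqrt Q}{\eta n}\ln\frac{10}\delta.\tag{3}$$

*Proof.* Take $A_t=\widehat{\mathcal L}_{|y_t}(h_{t-1},X_t)/T_{y_t}$, so that $S=\widehat{\mathcal C}$ and $\bar S=\mathcal C$. Each $A_t$ has at most one nonzero row, and its entries lie in $[0,\mu]$ with $\mu=M/n$. We may therefore take $b=\mu\sqrt Q$.

Entrywise, $\sum_tA_t^\top A_t$ is at most $S^\top S$ and at most $\mu\mathbf 1\mathbf 1^\top S$. Also $\sum_t|A_{t,p}|^2\le\mu(S\mathbf 1)_p$. Hence

$$\sigma^2\le\min\{\|S\|^2,\ \mu Q\|S\|\},\qquad\rho\le b\|S\|.\tag{4}$$

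Let $x=\ln(10/\delta)$ and $r=19b\sqrt x/\eta$. Apply Proposition 1 with $(kr^2,kx)$ in place of $(r^2,x)$, for every integer $k\ge1$. The total failure probability is at most $9/(e^x-1)\le\delta$. Outside the failure events, the choice $k=\max\{1,\lceil\rho/r^2\rceil\}\le1+\rho/r^2$ gives

$$\|S-\bar S\|\le\sigma+19kr\sqrt x\le\sigma+\eta\rho/b+361bx/\eta.$$

With (4), this is (2). The triangle inequality gives (3). $\square$

*Remark 1.* The additive bound (1) improves as well. We always have $\sigma^2\le M^2Q\sum_pT_p^{-1}$ and $\rho\le M^2Q(\sum_pT_p^{-2})^{1/2}$. Taking the latter bound as $r^2$ in Proposition 1 shows that, if $\ln(9/\delta)\le n$, then with probability at least $1-\delta$,

$$\|\mathcal C-\widehat{\mathcal C}\|^2\le M^2Q\Big(\sum_pT_p^{-1}+344\Big(\sum_pT_p^{-2}\Big)^{1/2}\ln\frac9\delta\Big).\tag{5}$$

For the confusion matrix itself, no power of $Q$ is needed.

**Theorem 2.** *For the losses of Example 1 and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

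$$\|\mathcal C\|\le1000\Big(\|\widehat{\mathcal C}\|+\frac Mn\ln\frac{2Q}\delta\Big).$$

*Proof.* The matrices $A_t$ now have at most one nonzero entry. Apply Proposition 2 with $b=M/n$. $\square$

One usually wants a guarantee for a single predictor. Theorem 2 of [12] asserts one for the average $\underline h\doteq\frac1T\sum_th_{t-1}$, for convex losses and any fixed $\boldsymbol y$. That statement needs an assumption on the order of the labels.

*Remark 2.* Let $Q=2$, $h\in[0,1]$, $\ell_{2|1}(h,x)=h$ and $\ell_{1|2}(h,x)=1-h$. Present $n$ examples of class 1 followed by $n$ of class 2. A learner that uses $h=0$ on the first half and $h=1$ on the second has $\mathcal C=\widehat{\mathcal C}=0$. Yet $\|\mathcal C_{\boldsymbol\ell}(\underline h)\|=1/2$ for every $n$.

Independent labels remove this obstacle. Let $\mathcal G\doteq\frac1T\sum_t\mathcal C_{\boldsymbol\ell}(h_{t-1})$ be the confusion risk of the Gibbs predictor, which draws one of $h_0,\dots,h_{T-1}$ uniformly.

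**Theorem 3.** *Let the pairs $(X_t,Y_t)$ be i.i.d., with class probabilities $\pi_p$. Let $\eta,\delta\in(0,1]$, and suppose that $n_\pi\doteq T\min_p\pi_p\ge3\eta^{-2}\ln(Q/\delta)$. Each bound on $\|\mathcal C\|$ supplied by Theorem 1 or 2 then holds for $\|\mathcal G\|$ with probability at least $1-2\delta$, with $n$ replaced by $n_\pi$ and $\|\widehat{\mathcal C}\|$ by $(1+\eta)\|\widehat{\mathcal C}\|$. In particular, if the hypothesis space and the losses are convex,*

$$\|\mathcal C_{\boldsymbol\ell}(\underline h)\|\le(2+4\eta)\|\widehat{\mathcal C}\|+\frac{361M\sqrt Q}{\eta n_\pi}\ln\frac{10}\delta.$$

*Proof.* Take $A_t=\widehat{\mathcal L}_{|Y_t}(h_{t-1},X_t)/(T\pi_{Y_t})$, with $\mathcal F_t$ generated by the first $t$ pairs. Then $\bar S=\mathcal G$, and the entries of $A_t$ are at most $M/n_\pi$. The two preceding proofs apply to $S$ and $\bar S$ unchanged.

Row $p$ of $S$ is $T_p/(T\pi_p)$ times row $p$ of $\widehat{\mathcal C}$. By Chernoff's bound, all these ratios are at most $1+\eta$, except with probability $Qe^{-\eta^2n_\pi/3}\le\delta$. Finally, convexity gives $\mathcal C_{\boldsymbol\ell}(\underline h)\le\mathcal G$ entrywise. $\square$

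## 4 Matching Lower Bounds

In this section $M=1$, every class occurs $n\ge2$ times, and $\delta_0=10^{-3}$. Let $\mathrm{Rem}(K)$ and $\mathrm{Gap}(\gamma)$ be the least values of $g$ such that, respectively,

$$\mathbb P\{\|\mathcal C\|>K\|\widehat{\mathcal C}\|+g\}\le\delta_0,\qquad\mathbb P\{\|\widehat{\mathcal C}\|\le\gamma,\ \|\mathcal C\|>\|\widehat{\mathcal C}\|+g\}\le\delta_0$$

for all distributions, losses and learners.

**Theorem 4** (Threshold). *Fix $K\ge1$. For all sufficiently large $Q$ and $n$, up to constants depending only on $K$,*

$$\mathrm{Rem}(K)\asymp\begin{cases}Q/\sqrt n&\text{if }K=1,\\ Q/n&\text{if }1<K<2,\\ \sqrt Q/n&\text{if }K>2.\end{cases}$$

*At the threshold, $\sqrt Q/n\lesssim\mathrm{Rem}(2)\lesssim\sqrt Q\,(\ln\ln Q)/n$.*

*Proof. Upper bounds.* Use (5) for $K=1$ and (3) for $K>2$. For $1<K<2$, use (2) with $\eta=(K-1)/2$ and the inequality $\sqrt{Q\gamma/n}\le\eta\gamma+Q/(4\eta n)$.

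For $K=2$, let $b=\sqrt Q/n$. If $\|\widehat{\mathcal C}\|\ge4Q/n$, then (2) with $\eta=1/2$ and $\delta=\delta_0/2$ suffices. Otherwise $\rho\le4\sqrt Q\,b^2$ by (4). Apply Proposition 1 with $r^2=2^jb^2x$ for $0\le j\le\lceil\log_2(4\sqrt Q)\rceil$, where $x=O(\ln\ln Q)$ makes the total failure probability at most $\delta_0/2$. The least of these values with $r^2\ge\rho$ is at most $2b\|\widehat{\mathcal C}\|+b^2x$. It gives $\|\mathcal C-\widehat{\mathcal C}\|\le\|\widehat{\mathcal C}\|+344bx$.

*A common construction.* Let an input of class $p$ be $(p,U)$, with $U$ uniform on $[0,1]$. Allow all measurable $h:\mathcal X\to[0,1]^Q$, with $\ell_{q|p}(h,x)=h_q(x)$. The learner can then prescribe the law of its next loss.

Put $k_0=\lfloor Q/2\rfloor$ and choose $k\le k_0$. Each class $p\le k$ plays an independent copy of a scalar game, whose loss is written in all columns $q>k_0$. All other losses are zero. Let $s_p$ be the total loss of class $p$, and $c_p$ the sum of the conditional means of its losses. Then

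$$\|\widehat{\mathcal C}\|=\beta|s|,\qquad\|\mathcal C\|=\beta|c|,\qquad\beta=\sqrt{Q-k_0}/n.\tag{6}$$

*Game 1, for $K\ge2$.* One class takes a single fair $\{0,1\}$ loss. With probability $1/2$, we have $\widehat{\mathcal C}=0$ and $\|\mathcal C\|=\beta/2$.

*Game 2, for $1<K<2$.* We use the classical extremal example for the dual Doob inequality $\|\sum_t\mathsf E_{t-1}a_t\|_{L^2}\le2\|\sum_ta_t\|_{L^2}$, $a_t\ge0$ (see [5] for the inequality). Fix $\alpha\in(0,1)$ and $m\le n$. At step $j=0,\dots,m-1$, a class that has lost nothing so far loses $\alpha^{m-j}$ with probability $1-\alpha^2$.

The loss occurs at step $j$ with probability $(1-\alpha^2)\alpha^{2j}$. In that case $s_p=\alpha^{m-j}$ and $c_p=(1+\alpha)(1-\alpha^{j+1})s_p$. All $j$ contribute equally to $\mathsf Es_p^2$, so

$$\frac{\mathsf Ec_p^2}{\mathsf Es_p^2}\ge\frac{(1+\alpha)^2}m\sum_{j<m}(1-\alpha^{j+1})^2.$$

This exceeds $K^2$ for suitable $\alpha$ and $m$ depending only on $K$. Take $k=k_0$. By the law of large numbers, $(|c|-K|s|)/\sqrt{k_0}$ tends in probability to a positive constant. Hence $\mathrm{Rem}(K)\gtrsim\beta\sqrt{k_0}\asymp Q/n$.

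*Game 3, for $K=1$.* Let $1\le m\le n/2$. A class takes $m$ fair $\{0,1\}$ losses, whose sum we write as $m/2-\xi$. If $\xi>0$, it then takes $m$ sure losses of size 1. Thus $0\le s_p,c_p\le3m/2$, $c_p-s_p=\xi$, and

$$c_p^2-s_p^2=m\xi+2m\max(\xi,0)-\xi^2.$$

The variable $\xi$ is symmetric, $\mathsf E\xi^2=m/4$, and $\mathsf E|\xi|\ge\sqrt{m/8}$ by Khintchine's inequality with its best constant [14]. So $F=|c|^2-|s|^2$ has mean at least $km^{3/2}/10$. Since $|c_p^2-s_p^2|\le3m|\xi|$, we also have $\mathsf EF^2\le9k^2m^3/4$. By Cauchy–Schwarz,

$$\mathbb P\{F\ge\mathsf EF/2\}\ge(\mathsf EF)^2/(4\,\mathsf EF^2)\ge1/900.$$

Dividing $F$ by $|c|+|s|\le3m\sqrt k$, we find that, with probability greater than $\delta_0$,

$$|s|\le\tfrac32m\sqrt k\qquad\text{and}\qquad|c|-|s|\ge\sqrt{km}/60.\tag{7}$$

The choice $k=k_0$, $m=\lfloor n/2\rfloor$ gives $\mathrm{Rem}(1)\gtrsim Q/\sqrt n$. $\square$

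The same games show that both branches of the minimum in (2) are needed.

**Theorem 5** (Worst-case gap). *Up to universal constants, for $0\le\gamma\le Q$,*

$$\mathrm{Gap}(\gamma)\asymp\min\Big\{\gamma,\sqrt{\gamma Q/n}\Big\}+\frac{\sqrt Q}n.$$

*If only unit-cost misclassification losses are allowed, $n\ge\ln Q$ and $1/n\le\gamma\le\sqrt Q$, then*

$$\mathrm{Gap}(\gamma)\asymp\min\Big\{\gamma,\sqrt{\gamma\sqrt Q/n}\Big\}+\frac{\ln Q}n.$$

*Proof. Upper bounds.* Put $x=\ln(9/\delta_0)$ and work on the event $\|\widehat{\mathcal C}\|\le\gamma$. For general losses, use (4) and Proposition 1 with $b=\sqrt Q/n$ and $r^2=\max\{b\gamma,b^2x\}$. The claim follows because $\sqrt{b\gamma}\le\min\{\gamma,\sqrt{\gamma Q/n}\}+b$.

For misclassification, $b=1/n$, $\rho=|\widehat{\mathcal C}\mathbf 1|/n$ and $\sigma^2=\max_q(\mathbf 1^\top\widehat{\mathcal C})_q/n$. The last two are at most $\gamma\sqrt Q/n$. Proposition 1 then gives a gap of order at most $(\gamma\sqrt Q/n)^{1/2}+1/n$, while Theorem 2 gives one of order at most $\gamma+\ln Q/n$.

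*Lower bounds.* Games 1 and 3 have binary losses. They can be realized as misclassifications into class $Q$, and (6) then holds with $\beta=1/n$. In either setting put $\lambda=\gamma/\beta$, so that $\lambda\le n\sqrt{2Q}$.

Game 1 gives $\mathrm{Gap}(\gamma)\ge\beta/2$, which also accounts for the minimum when $\lambda<3/2$. For $\lambda\ge3/2$, use (7) with

$$k=\min\{k_0,\lfloor(2\lambda/3)^2\rfloor\},\qquad m=\min\{\lfloor n/2\rfloor,\lfloor2\lambda/(3\sqrt k)\rfloor\}.$$

Then $|s|\le\lambda$. Moreover $km\gtrsim\lambda^2$ if $k<k_0$, and $km\gtrsim\lambda\sqrt Q$ if $k=k_0$. So $\mathrm{Gap}(\gamma)\gtrsim\beta\min\{\lambda,(\lambda\sqrt Q)^{1/2}\}$, which is the stated minimum in both settings.

For the term $\ln Q/n$, misclassify each class $p\le k_0$ as $p+k_0$ with probability $1/2$ until its first error, and never afterwards. Then $\|\widehat{\mathcal C}\|\le1/n$. Let $j=\min\{n,\lfloor\log_2k_0\rfloor+1\}$. With probability at least $1-e^{-1/2}$, some class has no error in its first $j$ steps, and then $\|\mathcal C\|\ge j/(2n)$. Together with Game 1, this gives $\mathrm{Gap}(\gamma)\gtrsim\ln Q/n$. $\square$

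Finally, the entrywise assumptions of Theorems 1 and 2 cannot be replaced by a bound on the norms of the increments.

**Proposition 3.** *For all integers $m,d\ge1$, there is an adapted sequence of nonnegative matrices of order $Q\le2(2m)^d$, each with a single nonzero row of norm one, such that surely $\|S\|=\sqrt m$ and $\|\bar S\|\ge\frac12\sqrt{dm}$.*

Taking $d>4K^2$ and $m\to\infty$ rules out any general bound $\|\bar S\|\le K\|S\|+Q^{o(1)}\max_t\|A_t\|$.

*Proof.* Index the classes by the nodes of a complete $2m$-ary tree of depth $d$. For a leaf $q$, let $f_q$ be the $q$th basis vector. Process the internal nodes from the bottom up.

At node $p$, group the children into $m$ pairs. For each pair, a fair coin selects one child $q$, and the increment has $f_q$ as its $p$th row. Then let $f_p$ be $m^{-1/2}$ times the sum of $f_q$ over the *unselected* children. Each $f_p$ is a unit vector supported on leaves below $p$.

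A leaf occurs in row $p$ of $S$ only if $p$ is the lowest ancestor at which its branch was selected. The nonzero rows of $S$ therefore have disjoint supports and norm $\sqrt m$, so $\|S\|=\sqrt m$.

Row $p$ of $\bar S$ is half the sum of $f_q$ over all children of $p$. At each depth $j<d$, there are $m^j$ nodes reached from the root through unselected children. For each of them, $(\bar Sf_{\rm root})_p=\frac12m^{(1-j)/2}$. Hence $|\bar Sf_{\rm root}|^2\ge dm/4$. $\square$

## 5 Conclusion

We have bounded the confusion risk of an arbitrary online learner by a constant multiple of its observed confusion, plus a remainder of order $\sqrt Q/n$ for bounded losses and $\ln Q/n$ for misclassification. For bounded losses, the infimum of the factors that permit this remainder is two. The other numerical constants are large, and we have not tried to optimize them.

Two questions remain open: whether the factor $\ln\ln Q$ is needed at $K=2$, and what the best leading factor is in Theorem 2. Our lower bounds use specially designed learners, so particular algorithms such as `COPA` [12] may admit better guarantees.

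## Appendix

We use two known facts. First, if $a_t\in[0,1]$ is adapted, then

$$\exp\Big(\sum_{s\le t}\big(\tfrac12\mathsf E_{s-1}a_s-a_s\big)\Big)\ \text{ is a supermartingale},\tag{8}$$

because $e^{-a}\le1-a/2$ on $[0,1]$. The second is the Bernstein form of Theorem 3.4 of [11].

**Theorem 6** (Pinelis [11]). *Let $(f_t)$ be a martingale in a Euclidean space, with $f_0=0$. Suppose that its increments satisfy $|d_t|\le\alpha$ and $\sum_t\mathsf E_{t-1}|d_t|^2\le\beta^2$ almost surely. Then $\mathbb P\{\max_t|f_t|>\beta\sqrt{2x}+\alpha x\}\le2e^{-x}$ for all $x>0$.*

For an adapted sequence $U$, write $\mathsf m_t(U)\doteq\sum_{s\le t}(U_s-\mathsf E_{s-1}U_s)$.

**Lemma 1.** *Let $U$ be adapted with values in a Euclidean space and $|U_t|\le a$, and let $v,x>0$. With probability at least $1-3e^{-x}$, every $t$ with $\sum_{s\le t}|U_s|^2\le v^2$ satisfies $|\mathsf m_t(U)|\le2v\sqrt x+4ax$.*

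*Proof.* Apply (8) to $|U_t|^2/a^2$. By Ville's maximal inequality, except with probability $e^{-x}$,

$$\sum_{s\le t}\mathsf E_{s-1}|U_s|^2\le2\sum_{s\le t}|U_s|^2+2a^2x\quad\text{for all }t.$$

Stop $\mathsf m(U)$ just before the predictable sum on the left exceeds $\beta^2=2v^2+2a^2x$, and apply Theorem 6 with $\alpha=2a$. $\square$

### Proof of Proposition 1

Rescale so that $r=1$. Then $b\le x^{-1/2}\le1$. We control the Gram matrix of $S-\bar S$ through three Euclidean martingales.

*Step 1: pathwise inequalities.* Let $\bar A_t=\mathsf E_{t-1}A_t$, $N_t=\mathsf m_t(A)$ and $B_t=N_{t-1}-\bar A_t$. The matrix $B_t$ is predictable, $N_t=B_t+A_t$, and $N_{t-1}=B_t+\bar A_t$. Define the following vectors of $\mathbb R^Q$:

$$\Delta_t=(|A_{t,p}|^2)_p,\quad R_t=\sum_{s\le t}\Delta_s,\quad\nu_t=(|N_{t,p}|^2)_p,\quad V_t=(2\langle B_{t,p},A_{t,p}\rangle)_p.$$

Note that $|R_t|\le\rho$. Define also

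$$P_t=B_t^\top A_t+A_t^\top B_t,\qquad W_t=\langle R_{t-1},\Delta_t+V_t\rangle.$$

Expanding the squares gives

$$N_t^\top N_t-N_{t-1}^\top N_{t-1}=A_t^\top A_t-\bar A_t^\top\bar A_t+P_t-\mathsf E_{t-1}P_t,$$

$$\nu_t-\nu_{t-1}=\Delta_t-(|\bar A_{t,p}|^2)_p+V_t-\mathsf E_{t-1}V_t.$$

Summing these identities, we obtain

$$\|N_T\|^2\le\sigma^2+\|\mathsf m_T(P)\|_F,\qquad\nu_t\le R_t+\mathsf m_t(V)\ \text{ coordinatewise}.\tag{9}$$

By Jensen's inequality, $|\bar A_{t,p}|^2\le\mathsf E_{t-1}|A_{t,p}|^2$. The second identity therefore also gives $\langle R_{t-1},\nu_t-\nu_{t-1}\rangle\ge W_t-\mathsf E_{t-1}W_t$. Summation by parts and (9) now yield

$$\sum_{s\le t}\langle\Delta_s,\nu_s\rangle=\langle R_t,\nu_t\rangle-\sum_{s\le t}\langle R_{s-1},\nu_s-\nu_{s-1}\rangle\le|R_t|^2+|R_t|\,|\mathsf m_t(V)|+|\mathsf m_t(W)|.\tag{10}$$

*Step 2: concentration.* With $p$ the nonzero row of $A_t$, put $w_t=|A_{t,p}|(|A_{t,p}|+2|B_{t,p}|)$. If $A_t=0$, put $w_t=0$. Let $I_t$ be the indicator of the predictable event

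$$|R_{t-1}|\le1\quad\text{and}\quad\max_p|B_{t,p}|\le20\sqrt x.$$

When $I_t=1$, each of $\|P_t\|_F$, $|V_t|$ and $|W_t|$ is at most $w_t$, and $w_t\le41$. Apply Lemma 1 to $(I_tP_t)$, $(I_tV_t)$ and $(I_tW_t)$, with $a=41$ and $v=90\sqrt x$. Then $2v\sqrt x+4ax=344x$, and the three conclusions hold together with probability at least $1-9e^{-x}$.

*Step 3: induction.* Assume these conclusions and $\rho\le1$. We claim that, for all $t\le T$,

$$I_1=\dots=I_t=1\quad\text{and}\quad\sum_{s\le t}w_s^2\le8100x.\tag{11}$$

This is trivial for $t=0$. If it holds at $t$, then $\|\mathsf m_t(P)\|_F$, $|\mathsf m_t(V)|$ and $|\mathsf m_t(W)|$ are at most $344x$. By (9),

$$|B_{t+1,p}|\le\sqrt{1+344x}+b\le20\sqrt x,$$

so $I_{t+1}=1$.

Next, $|B_{s,p}|\le|N_{s,p}|+|A_{s,p}|$ gives $w_s^2\le18|\Delta_s|^2+8\langle\Delta_s,\nu_s\rangle$. The vectors $\Delta_s$ are nonnegative, so $\sum_{s\le t}|\Delta_s|^2\le|R_t|^2\le1$. With (10),

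$$\sum_{s\le t+1}w_s^2\le18+8(1+688x)+41^2\le8100x.$$

This proves (11). At $t=T$ it gives $\|\mathsf m_T(P)\|_F\le344x$, and (9) concludes. $\square$

### Proof of Proposition 2

We split the singular vectors into dyadic levels, as Kahn and Szemerédi do [4]. We pay for the data-dependent large coordinates by their description length, in the spirit of [13]. The small coordinates are replaced by conditional expectations, which we control with a truncated version of the function behind Doob's $L\log L$ inequality.

*Step 1: reduction.* Take $b=1$. Describe $A_t$ by the triple $e_t=(i_t,j_t,w_t)$ giving the position and value of its entry. Round each nonzero $w_t$ up to a power of two. This can only increase $\bar S$, and it at most doubles $S$.

For the rounded sequence we prove the following claim. If $\lambda>0$ and $\Omega\subseteq\{\|S\|\le\lambda\}$ has positive probability, then, with $\mathsf E'=\mathsf E[\,\cdot\mid\Omega]$,

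$$\mathsf E'\|\bar S\|\le400\lambda+112\ln\big(2Q/\mathbb P(\Omega)\big).\tag{12}$$

To see that this suffices, consider for the original sequence and each integer $k\ge1$ the event

$$\|S\|\le k\quad\text{and}\quad\|\bar S\|>800k+112\ln(2^{k+1}Q/\delta).$$

By (12) with $\lambda=2k$, its probability is at most $2^{-k}\delta$. Outside all these events, $\|\bar S\|\le878(\|S\|+1)+112\ln(2Q/\delta)$. This implies the proposition, because $\ln(2Q/\delta)\ge1$.

*Step 2: levels.* Choose measurably a pair of nonnegative top singular vectors of $\bar S$. Round their coordinates up to the grid $\Lambda=\{1,\frac12,\dots,2^{-m}\}$, where $m=\lceil\frac12\log_2Q\rceil$. The resulting vectors satisfy $|u|^2,|v|^2\le5$ and $\|\bar S\|\le u^\top\bar Sv$. Put

$$\Gamma=\sum_{i,j}u_i\bar S_{ij}v_j\,\chi_{[u_i\ge v_j]}.$$

It suffices to bound $\mathsf E'\Gamma$ by half the right side of (12). The pairs with $v_j\ge u_i$ are handled by transposition.

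For $\tau\in\Lambda$, let $H_\tau$ be the set of (position, value) pairs of the coordinates of $(u,v)$ that are at least $\tau$. Let $z^\tau_j=v_j\chi_{[v_j\le\tau]}$. For $e=(i,j,w)$ and $\zeta\in[0,\tau]^Q$, define

$$g_\tau(e,\zeta)=wu_i\tau\,\chi_{[wu_i<\tau=v_j\le u_i]}+\tau\zeta_j\,\chi_{[wu_i=\tau]}.$$

This function takes values in $[0,\tau^2]$ and is affine in $\zeta$. Because $w\le1$, it depends on $(u,v)$ only through $H_\tau$. Separating the cases $wu_i<v_j$ and $wu_i\ge v_j$ shows that

$$\sum_{\tau\in\Lambda}g_\tau(e,z^\tau)=wu_iv_j\,\chi_{[u_i\ge v_j]}.\tag{13}$$

Let $\mu_t$ be the law of $e_t$ given $\mathcal F_{t-1}$ under the original probability. Set $\zeta_t^\tau=\mathsf E'[z^\tau\mid\mathcal F_t,H_\tau]$. By (13) and affinity,

$$\mathsf E'\Gamma=\mathsf E'\sum_{\tau,t}\int g_\tau(e,\zeta^\tau_{t-1})\,\mu_t(de).\tag{14}$$

*Step 3: the large coordinates.* Fix $\tau$ and a possible value $J$ of $H_\tau$. Almost surely on $\Omega\cap\{H_\tau=J\}$, the vector $\zeta_t^\tau$ agrees with an $\mathcal F_t$-measurable vector $\zeta^J_t\in[0,\tau]^Q$, and $g_\tau$ agrees with a fixed function $g^J$ with values in $[0,\tau^2]$. By (8), $\mathsf Ee^{D_J}\le1$, where

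$$D_J=\tau^{-2}\sum_t\Big(\frac12\int g^J(e,\zeta^J_{t-1})\,\mu_t(de)-g^J(e_t,\zeta^J_{t-1})\Big).$$

There are at most $2Q(m+1)\le2Q^2$ (position, value) pairs. The weights $\omega_J=\frac12(4Q^2)^{-\#J}$ therefore sum to at most one, and $\mathsf E'[\omega_{H_\tau}e^{D_{H_\tau}}]\le1/\mathbb P(\Omega)$. Jensen's inequality gives

$$\mathsf E'D_{H_\tau}\le2\ln(2Q)\,\mathsf E'\#H_\tau+\ln\big(2/\mathbb P(\Omega)\big).$$

We have $\sum_\tau\tau^2\le\frac43$ and $\sum_\tau\tau^2\#H_\tau\le\frac43(|u|^2+|v|^2)\le\frac{40}3$. Multiplying by $2\tau^2$, summing over $\tau$ and using (14), we get

$$\mathsf E'\Gamma\le2\,\mathsf E'\sum_{\tau,t}g_\tau(e_t,\zeta^\tau_{t-1})+56\ln\big(2Q/\mathbb P(\Omega)\big).\tag{15}$$

*Step 4: the small coordinates.* Write $\ln_+=\max(\ln,0)$. Consider the convex function $\phi_\tau(a)=\int_0^a\ln_+(\lambda s/\tau)\,ds$ and its Bregman divergence

$$d_\tau(a',a)=\phi_\tau(a')-\phi_\tau(a)-\phi_\tau'(a)(a'-a)\ge0.$$

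If $a\ge2\tau/\lambda$ and $a'\le a/2$, then $d_\tau(a',a)\ge\int_{a/2}^a(s-a/2)\,s^{-1}ds\ge a/8$. Hence $a\le2a'+2\tau/\lambda+8d_\tau(a',a)$ for all $a,a'\ge0$. It follows that

$$g_\tau(e_t,\zeta^\tau_{t-1})\le2g_\tau(e_t,\zeta_t^\tau)+\frac{2\tau^2}\lambda\chi_{[w_tu_{i_t}=\tau]}+8\tau\sum_jd_\tau(\zeta^\tau_{t,j},\zeta^\tau_{t-1,j}).$$

Sum over $\tau$ and $t$, and take $\mathsf E'$. The three terms are bounded as follows.

1. Since $e_t$ is $\mathcal F_t$-measurable, $\mathsf E'g_\tau(e_t,\zeta_t^\tau)=\mathsf E'g_\tau(e_t,z^\tau)$. By (13), the first term contributes at most $2\,\mathsf E'u^\top Sv\le10\lambda$.

2. On $\Omega$, each row $i$ satisfies $\sum_{t:i_t=i}w_t^2\le\sum_jS_{ij}^2\le\lambda^2$. The second term contributes at most $\frac2\lambda\mathsf E'\sum_tw_t^2u_{i_t}^2\le10\lambda$.

3. The process $(\zeta_t^\tau)_t$ is a martingale under $\mathsf E'$, so the divergences telescope in expectation:
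$$\mathsf E'\sum_td_\tau(\zeta^\tau_{t,j},\zeta^\tau_{t-1,j})\le\mathsf E'\phi_\tau(z_j^\tau)\le\mathsf E'\big[v_j\ln_+(\lambda v_j/\tau)\big].$$
For any $a>0$, we have $\sum_\tau\tau\ln_+(a/\tau)\le2\int_0^a\ln(a/s)\,ds=2a$. The third term thus contributes at most $16\lambda\,\mathsf E'|v|^2\le80\lambda$.

Substituting into (15) gives $\mathsf E'\Gamma\le200\lambda+56\ln(2Q/\mathbb P(\Omega))$. This proves (12). $\square$
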